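# Trees to Flows in One Step: A Short Proof of the Tree–Flow Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramachandran and Sra (2026) state that the coarse-graining process of a decision tree converges, under dyadic refinement, to a deterministic probability flow. We prove their theorem in a few lines and under weaker assumptions, from one observation: a particle that moves within nested cells never leaves the last of them. The proof also computes the limit. Its velocity is zero, so the assumptions can hold from leaves to root only when the leaf density is uniform. We therefore add a second refinement, which slides the split thresholds. For axis-aligned trees with positive leaf masses, it yields an explicit, well-posed ODE that passes through every level density. In general such a flow must depend on time and on the leaf masses.

## 1 Introduction

Decision trees and diffusion models both erase the structure of a distribution in stages. A tree averages the density over larger and larger cells. A diffusion model adds noise, and its marginals can be reproduced by a probability flow ODE, or PF-ODE (Song et al., 2021).

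Ramachandran and Sra (2026), cited below as [RS], connect the two. Their main result is Theorem C.21, which with Remark C.22 gives their Theorem 2.5. It says that refined coarse-graining has a limit governed by a Fokker–Planck equation with time-invariant coefficients and no diffusion term. Their derivation extracts a generator by Arzelà–Ascoli and diagonalization, and controls its time dependence by Grönwall's inequality. It then truncates the Kramers–Moyal series using moment bounds and Pawula's theorem. We know of no other proof.

None of these tools is needed. Because the cells are nested, the bound that [RS] place on one step also bounds the whole trajectory. This proves the theorem, and it shows that the limiting process stands still.

### Summary of Contributions

- We prove the theorem of [RS] directly (Theorem 2.3). Convergence holds pathwise along the full sequence. We need neither a rate of refinement nor their assumption that the propagators converge.
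- We show that three other formulations of their refinement assumption also force a constant limit (Proposition 2.5).
- We construct a refinement whose limit does move mass (Theorem 3.3 and Proposition 3.4), and identify two clauses of the theorem that such a limit cannot keep (Proposition 3.5).

The proof of Theorem 2.3 is independent of the rest of the paper. Section 2.2 treats the converse direction. Section 3 presents the sliding refinement, with full proofs in Appendix A.

## 2 The Tree–Flow Correspondence

### 2.1 From Trees to Flows

**The Tree as a Chain of Averages.** Let $\mathcal X\subset\mathbb R^d$ have finite positive volume $|\mathcal X|$. Partitions consist of measurable cells of positive volume. We write $\Pi\preceq\Pi'$ when $\Pi$ refines $\Pi'$. The operator $E_\Pi$ replaces a function by its mean on each cell of $\Pi$.

**Definition 2.1 (Decision Tree).** A decision tree is a chain $\Pi_0\preceq\dots\preceq\Pi_T=\{\mathcal X\}$, listed from the leaves to the root. Given a probability density $p_0$ that is constant on each leaf, its *level densities* are $p_k=E_{\Pi_k}p_{k-1}$.

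**The Continuous-Time Limit.** Dyadic refinement repeatedly inserts a partition between each pair of consecutive levels. The next definition includes this procedure. It does not require the last partition to be the root, or the chains for different $n$ to be related.

**Definition 2.2 (Refined Process).** Fix any probability density $p_0$. For each $n$, let $h=2^{-n}$ and take partitions and densities

$$\Pi^{(n)}_0\preceq\dots\preceq\Pi^{(n)}_{2^nT},\qquad p^{(n)}_0=p_0,\qquad p^{(n)}_k=E_{\Pi^{(n)}_k}\,p^{(n)}_{k-1}.$$

At step $k$, some cells of $\Pi^{(n)}_k$ are declared *active*, including all those on which $p^{(n)}_{k-1}$ is not constant. A particle $X^{(n)}_t$ starts at $X_0\sim p_0$. At time $kh$ it is redrawn uniformly in its cell if that cell is active. Otherwise it stays where it is. Its density after step $k$ is thus $p^{(n)}_k$. Let $\delta_n$ be the supremum of the diameters of all active cells.

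The theorem of [RS] rests on the two assumptions of their Theorem C.13: the propagators converge, and a refinement step has geometric size $O(2^{-n})$. The proof of their Proposition C.20 makes the second assumption precise as $\delta_n=O(2^{-n})$. Definition 2.2 allows this bound to refer either to all cells or only to those in which averaging changes the density. We assume only $\delta_n\to0$.

**From One Step to the Whole Path.** The propagator moments of a Markov process are

$$D^{(m)}(x,t)=\lim_{u\downarrow0}\frac1u\,\mathbb E\big[(X_{t+u}-X_t)^{\otimes m}\mid X_t=x\big].$$

**Theorem 2.3 (Refined Coarse-Graining Converges to a PF-ODE).** *Suppose $\delta_n\to0$.*

1. *The paths $X^{(n)}$ converge uniformly on $[0,T]$ to a time-homogeneous Markov process $X$ with continuous paths.*
2. *Its propagator moments exist, do not depend on time, and vanish for $m\ge2$. With $f=D^{(1)}$ and $gg^\top=D^{(2)}$, the process and its density satisfy*

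$$dX_t=f(X_t)\,dt+g(X_t)\,dW_t,\qquad \partial_tp=-\nabla\cdot(fp)+\tfrac12\sum_{i,j}\partial_i\partial_j\big[(gg^\top)_{ij}\,p\big].\tag{1}$$

3. *In particular $g=0$, so the limit is the PF-ODE $\dot x=f(x)$. Its velocity is uniquely determined, namely $f=0$.*

*Proof.* Fix $n$, and let $R_k$ be the cell of $\Pi^{(n)}_k$ that contains $X_0$. Then $R_0\subseteq R_1\subseteq\cdots$. Each step keeps the particle in its current cell, so by induction it lies in $R_k$ after step $k$.

If no $R_k$ is active, the particle never moves. Otherwise let $\ell$ be the last step at which $R_\ell$ is active. The particle lies in $R_\ell$ up to step $\ell$ and does not move afterwards. In both cases,

$$\sup_{0\le t\le T}\big|X^{(n)}_t-X_0\big|\le\delta_n .$$

Hence the paths converge uniformly to $X_t=X_0$. This is a continuous, time-homogeneous Markov process. Its increments are zero, so every $D^{(m)}$ is zero and $f=g=0$. Its density is $p_0$ at all times, so both equations in (1) hold. ∎

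The proof applies from any starting point and time. It uses only that a step keeps the particle in its cell, so it also covers uncountable partitions and any other rule for moving within an active cell.

**Remark 2.4 (Densities and Discrete Moments).** The densities converge in $L^1$ as well. Indeed $p^{(n)}_k=Pp_0$, where $P$ averages over each maximal cell among those active in steps $1,\dots,k$ and is the identity elsewhere. This $P$ is an $L^1$ contraction. For every bounded Lipschitz $\varphi$, therefore,

$$\|p^{(n)}_k-p_0\|_1\le2\|p_0-\varphi\|_1+\operatorname{Lip}(\varphi)\,|\mathcal X|\,\delta_n .$$

Such $\varphi$ are dense in $L^1$, so the left side tends to zero uniformly in $k$.

If $\delta_n=O(h)$, the moments can also be computed before taking the limit. The $m$-th moment of one step, divided by $h$, is at most $\delta_n^m/h$, which tends to zero for $m\ge2$. The rescaled first moment $b_n$ has mean zero on every cell. Thus $|\int\varphi\,b_n|\le\operatorname{Lip}(\varphi)|\mathcal X|\delta_n^2/h$, and $b_n\to0$ as a distribution.

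**Other Forms of the Assumption.** The smallness of a step appears in three further forms in [RS]. Their Theorem C.13 refers to an unspecified metric on partitions, its proof uses the operator norm, and their Definition 2.2 asks for a $C^1$ density path. Each form leads to the same limit.

**Proposition 2.5 (Small Nested Steps Move No Mass).** *Let $\Pi_t$ coarsen as $t$ increases, let $E_t$ be the corresponding conditional expectation, and let $p_t=E_tp_0$ with $E_0p_0=p_0$. Each of the following conditions implies $p_t=p_0$ at all dyadic times.*

- *(a) $\Pi_0$ is finite, and in some metric on partitions the largest distance between $\Pi_{kh}$ and $\Pi_{(k+1)h}$ tends to zero with $h$.*
- *(b) $\max_k\|E_{kh}-E_{(k+1)h}\|_{\rm op}\to0$.*
- *(c) The map $t\mapsto p_t$ is differentiable from $[0,T]$ to $L^1$.*

*Proof.* (a) A finite partition has finitely many coarsenings, and the distances between distinct ones have a positive minimum. So for small $h$, consecutive partitions coincide.

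(b) By the tower property, $E_{kh}-E_{(k+1)h}$ is idempotent. An idempotent of norm less than one is zero.

(c) For $0<t<T$ and small $u>0$, the tower property gives

$$E_t(p_{t+u}-p_t)=p_{t+u}-p_t,\qquad E_t(p_t-p_{t-u})=0 .$$

Divide by $u$ and let $u\downarrow0$. This yields $\dot p_t=E_t\dot p_t=0$. ∎

The root density of a tree is uniform. Consequently, neither $\delta_n\to0$ nor any of (a)–(c) can hold along an entire tree unless $p_0$ is already uniform. Section 3 removes this obstruction.

### 2.2 From Flows to Trees

The converse direction, Theorem 2.10 of [RS], reduces to single-linkage clustering. Run a diffusion from each of the clusters $C_1,\dots,C_K$, and let $M_t(C_i)$ be its centered moment tensor of a fixed order. For $\epsilon>0$, the merger times are

$$\tau_{ij}=\inf\{t\ge0:\|M_t(C_i)-M_t(C_j)\|\le\epsilon\}.$$

**Theorem 2.6 (Merger Times Determine a Hierarchy).** *There is a unique finest nested family of partitions of $\{1,\dots,K\}$ in which $i$ and $j$ share a block at all times $t\ge\tau_{ij}$. It depends only on the marginals of the $K$ processes, so it is unchanged when each is replaced by its own PF-ODE. It has a single root if the tensors have a common limit as $t\to\infty$. If $\tau$ satisfies the ultrametric inequality, then $i$ and $j$ join exactly at time $\tau_{ij}$.*

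*Proof.* At time $t$, take the connected components of the graph with edges $\{ij:\tau_{ij}\le t\}$. These partitions are nested because edges are only added. Every admissible block is a union of components, so this family is the finest one. It is defined from $\tau$, which is defined from the marginals. A common limit makes every $\tau_{ij}$ finite, so the graph is eventually complete. Under the ultrametric inequality the relation $\tau_{ij}\le t$ is already transitive, which gives the last claim. ∎

Theorem 2.9 of [RS] asserts that $\tau$ is always ultrametric. The triangle inequality used there gives closeness within $2\epsilon$ rather than $\epsilon$, so we have not relied on it.

## 3 Flows from Sliding Thresholds

To motivate refinement, [RS] insert a split at $7.5$ between thresholds $5$ and $10$. We follow this example, but let the new threshold *replace* the old one. The inserted partitions are then no longer nested, although each step is still an averaging operator. In this section $\mathcal X$ is bounded, the tree is finite, and every leaf has positive mass.

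### 3.1 The Sliding Refinement

**Definition 3.1 (Sliding Refinement).** For each $R\in\Pi_{k+1}$, choose a child $A\in\Pi_k$ and a coordinate $y$. For $s\in[0,1]$ put

$$A_s=A\cup(R\cap\{y<\theta_s\}),$$

where $\theta_s$ is affine and increasing, with $A_0=A$ and $A_1=R$ up to null sets. The partition $\Pi_{k+s}$ consists of the sets $A_s$ and the non-null remainders $C\setminus A_s$ of the other children. The $n$-th refinement applies $E_{\Pi_t}$ successively for $t=h,2h,\dots,T$.

The tree is *axis-aligned* if $\mathcal X$ is a box and each cell $R$ is either unsplit or a box, with range $a<y<b$ in some coordinate, cut in two at $y=c\in(a,b)$. In that case we take the lower child as $A$ and set $\theta_s=c+s(b-c)$.

**Lemma 3.2 (All Refinements Lie on One Path).** *Let $p_{k+s}$ equal the mean of $p_k$ on each set $A_s$, and equal $p_k$ elsewhere. At each of its grid times $t$, the $n$-th refinement has density $p_t$. The path passes through all level densities, is Lipschitz in $L^1$, and satisfies $\min p_0\le p_t\le\max p_0$.*

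*Proof sketch.* Averaging over $A_s$ and then over a larger $A_{s'}$ is the same as averaging over $A_{s'}$. See Appendix A.1. ∎

### 3.2 The Limiting Flow

Consider a split box of an axis-aligned tree. Let $\alpha$ and $\beta$ be the values of $p_k$ on its lower and upper children. The value of $p_{k+s}$ on $A_s$ is

$$\rho_s=\beta+(\alpha-\beta)\,\frac{c-a}{\theta_s-a}>0 .$$

Writing $e_y$ for the unit vector along the split axis, define

$$v(x,k+s)=-\frac{\dot\rho_s}{\rho_s}\,(y-a)\,e_y\qquad\text{for $x$ in the interior of }A_s,\quad 0\le s<1,\tag{2}$$

and set $v=0$ everywhere else. This field is bounded.

**Theorem 3.3 (Axis-Aligned Trees Induce Explicit PF-ODEs).** *For an axis-aligned tree, the following hold.*

1. *From each interior point $x$ of a leaf, $\dot x=v(x,t)$ has exactly one absolutely continuous solution $\Phi_t(x)$ on $[0,T]$. The map $\Phi_t$ pushes $p_0$ forward to $p_t$.*
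2. *The equation $\partial_tp+\nabla\cdot(pv)=0$ holds weakly. The flow has $D^{(1)}=v$ almost everywhere, and $D^{(m)}=0$ for $m\ge2$.*
3. *Up to null sets, $v$ is the only bounded field that solves this equation, vanishes on unsplit cells, and in each split box is parallel to the split axis with no flux through the faces.*

*Proof sketch.* The ODE says that the mass lying below a particle, along the split axis of its box, stays constant. This determines the particle's position. See Appendix A.2. ∎

For cells of arbitrary shape, the Fokker–Planck equation without diffusion still holds.

**Proposition 3.4 (Arbitrary Cells).** *If $\mathcal X$ is convex, the path of Lemma 3.2 solves $\partial_tp+\nabla\cdot(pv)=0$ weakly for some integrable field $v$ on $\mathcal X\times(0,T)$.*

*Proof sketch.* Route the change in mass along straight segments from a uniform random point of $\mathcal X$. See Appendix A.3. ∎

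### 3.3 Dependence on Time and on the Data

The field (2) varies in time, and it uses the leaf masses as well as the partitions. Neither feature can be removed in general.

**Proposition 3.5 (Both Dependences Are Necessary).** *Consider the tree on $(0,1)$ whose levels are the four quarters, the two halves and the root.*

- *(a) For some positive $p_0$, no time-homogeneous Markov process has densities $p_0,p_1,p_2$ at times $0,1,2$.*
- *(b) No single ODE with unique solutions carries every positive leaf density to the root density.*

*Proof.* (a) Let $p_0$ be $3/2$ on the left half and $1/2$ on the right half. Then $p_1=p_0$ and $p_2\equiv1$. A time-one transition operator $S$ would give $p_2=Sp_1=Sp_0=p_1$, which is false.

(b) The flow map of such an ODE on the line is nondecreasing. A nondecreasing map that sends $p_0$ to the uniform density must be the distribution function of $p_0$. Different leaf densities have different distribution functions. ∎

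## 4 Related Work

**Trees and Diffusions.** The coarse-graining framework, the tree-to-flow statement, the merger times and the idea of bisecting thresholds are due to [RS]. Theorem 2.6 is the classical single-linkage construction (Johnson, 1967; Carlsson and Mémoli, 2010) applied to their merger times.

**Averaging over Nested Cells.** The proof of Theorem 2.3 is a form of the familiar fact that small steps do not accumulate in an ultrametric space. Bendikov et al. (2014) use averages over ultrametric balls to construct Markov jump processes. Parts (b) and (c) of Proposition 2.5 adapt standard arguments about families of projections (Kato, 1966).

**Trees as Transport Maps.** Inouye and Ravikumar (2018) and Awaya and Ma (2024) send a tree density to the uniform density by composing piecewise linear maps, one per node. Our flow over one unit of time is exactly the "local move" of Awaya and Ma, and $\Phi_T$ is their tree-CDF. Theorem 3.3 adds an interpolating ODE whose marginals are the limit of repeated coarse-graining. The flux in Proposition 3.4 follows Bogovskiĭ's (1979) construction for the divergence equation. Wolansky (2014) gives related existence results for velocity fields along curves that are absolutely continuous in total variation.

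## 5 Limitations, Future Work and Conclusion

The tree-to-flow theorem of [RS] follows from nestedness and small cells alone, but its limit is constant. If it is read as saying that the level densities of every tree follow a time-invariant Markov evolution, it is false by Proposition 3.5.

Sliding thresholds give a moving limit that preserves every level density. They give up nestedness of the inserted partitions, and the density path is Lipschitz rather than $C^1$. We have proved well-posedness of the ODE only for axis-aligned trees with positive leaf masses. A comparable explicit flow for oblique splits is a natural next step. The results of [RS] on boosting and score matching, and their algorithms, are outside the scope of this paper.

## References

Awaya, N. and Ma, L. (2024). Unsupervised tree boosting for learning probability distributions. *Journal of Machine Learning Research* 25. arXiv:2101.11083.

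Bendikov, A., Grigor'yan, A., Pittet, C. and Woess, W. (2014). Isotropic Markov semigroups on ultra-metric spaces. *Russian Mathematical Surveys* 69. arXiv:1304.6271.

Bogovskiĭ, M. E. (1979). Solution of the first boundary value problem for an equation of continuity of an incompressible medium. *Doklady Akademii Nauk SSSR* 248.

Carlsson, G. and Mémoli, F. (2010). Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research* 11.

Inouye, D. and Ravikumar, P. (2018). Deep density destructors. *ICML*, PMLR 80, 2167–2175.

Johnson, S. C. (1967). Hierarchical clustering schemes. *Psychometrika* 32.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

[RS] Ramachandran, S. N. and Sra, S. (2026). Trees to flows and back: Unifying decision trees and diffusion models. *ICML*. arXiv:2605.00414.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

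Wolansky, G. (2014). From optimal transportation to optimal teleportation. arXiv:1402.3990.

## Appendix A: Detailed Derivation of the Sliding Flow

### A.1 The Density Path

*Proof of Lemma 3.2.* The path agrees with the level densities at $s=0$ and $s=1$. The pointwise bounds hold because all its values are averages of values of $p_0$.

Fix a parent $R$ and let $s<s'$. The densities $p_{k+s}$ and $p_k$ give the same mass to $A_{s'}$. On each remainder $C\setminus A_{s'}$ they are equal and constant. Hence $E_{\Pi_{k+s'}}p_{k+s}=p_{k+s'}$, and the claim about grid times follows by induction.

Within $R$, the difference $p_{k+s'}-p_{k+s}$ has integral zero and vanishes outside $A_{s'}$. It is constant on $A_s$, and its absolute value is at most $\max p_0$ on $A_{s'}\setminus A_s$. Its $L^1(R)$ norm is therefore at most $2\max p_0\cdot|A_{s'}\setminus A_s|$. This is $O(s'-s)$, because $A_{s'}\setminus A_s$ lies in a slab of width $\theta_{s'}-\theta_s$ in the bounded set $\mathcal X$. Summing over the finitely many parents gives the Lipschitz bound. ∎

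### A.2 The Flow of an Axis-Aligned Tree

*Proof of Theorem 3.3.* Fix a split box $R\in\Pi_{k+1}$. Inside $R$, the density depends only on $y$, and the field moves only $y$. Define the cumulative mass

$$F_s(y)=\int_a^yp_{k+s}=\begin{cases}\rho_s\,(y-a),&y\le\theta_s,\\ F_0(y),&y\ge\theta_s.\end{cases}$$

It is jointly Lipschitz in $(s,y)$. Each $F_s$ is an increasing bijection from $[a,b]$ to $[0,F_0(b)]$, with slope at least $\min p_0$.

**Step 1: A conserved quantity.** We claim that a Lipschitz curve $y_s$ in $(a,b)$ solves the ODE if and only if $F_s(y_s)$ is constant. At almost every $s$ with $y_s\ne\theta_s$, differentiation and (2) give

$$\frac{d}{ds}F_s(y_s)=p_{k+s}(y_s)\,\big(\dot y_s-v\cdot e_y\big).$$

It therefore suffices to show that $Z=\{s:y_s=\theta_s\}$ is null for both kinds of curve. If $F_s(y_s)$ is constant, then $Z$ has at most one point, since $F_s(\theta_s)=F_0(\theta_s)$ is strictly increasing. If $y_s$ solves the ODE, then at almost every point of $Z$ we have both $\dot y_s=\dot\theta_s=b-c>0$ and $\dot y_s=v\cdot e_y=0$. So $Z$ is null in this case too.

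**Step 2: Existence, uniqueness and marginals.** For $y_0\in(a,b)$, the curve

$$y_s=F_s^{-1}(F_0(y_0))$$

is Lipschitz and stays in a compact subset of $(a,b)$. By Step 1 it solves the ODE. Any solution with the same starting point is Lipschitz, because $v$ is bounded. By Step 1 it agrees with this curve for as long as it remains in the interior of $R$, and so it never leaves.

The map $y_0\mapsto y_s$ preserves cumulative mass, so it pushes $p_k$ to $p_{k+s}$ on $R$. In the interior of an unsplit cell, both the particle and the density are constant. The interior of a cell lies in the interior of its parent, so these solutions concatenate over $k$. This proves part 1.

**Step 3: The equation and the moments.** For $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$, part 1 gives

$$0=\int p_0(x)\int_0^T\frac{d}{dt}\varphi(t,\Phi_t(x))\,dt\,dx=\int_0^T\!\!\int(\partial_t\varphi+v\cdot\nabla\varphi)\,p_t\,dx\,dt .$$

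This is the weak equation. Increments over a time $u$ have size at most $u\|v\|_\infty$, so $D^{(m)}=0$ for $m\ge2$. The field is continuous away from the faces, the moving thresholds and the integer times, and there $D^{(1)}=v$. This proves part 2.

**Step 4: Uniqueness of the field.** Let $w$ be another field as in part 3. No flux through the faces means that the equation holds for $\mathbf 1_Rp$ on $(k,k+1)\times\mathbb R^d$. This is true for $v$ by Step 3, applied to the particles in $R$. Subtracting the two equations gives

$$\partial_y\big(\mathbf 1_R\,p\,(w-v)\cdot e_y\big)=0 .$$

A function that is independent of $y$ and has bounded support vanishes. Since $p>0$, we get $w=v$ almost everywhere. ∎

### A.3 Cells of Arbitrary Shape

*Proof of Proposition 3.4.* Extend $p_t$ by zero, and let $L$ be its Lipschitz constant in $L^1$. Its difference quotients in time have $L^1$ norm at most $L$ at each time. Hence the distribution $\mu=\partial_tp$ is a finite signed measure on $(0,T)\times\overline{\mathcal X}$, and the time marginal of $|\mu|$ is at most $L\,dt$. Since total mass is conserved, $\int\eta(t)\,d\mu=0$ for all $\eta\in C_c^\infty(0,T)$.

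Define a finite vector measure $J$ by

$$\int\psi\cdot dJ=\int\frac1{|\mathcal X|}\int_{\mathcal X}\int_0^1\psi\big(t,z+r(x-z)\big)\cdot(x-z)\,dr\,dz\,d\mu(t,x).$$

By convexity, $J$ is carried by $(0,T)\times\overline{\mathcal X}$.

The measure $J$ is absolutely continuous. Indeed, a Lebesgue null set in space-time has a null time-$t$ slice for $|\mu|$-almost every $(t,x)$. For $r<1$ the map $z\mapsto z+r(x-z)$ is affine and invertible, so the preimage of that slice is null as well. Let $j$ be the density of $J$ and put $v=j/p$ on $\mathcal X$, whose boundary is null. This field is integrable because $p\ge\min p_0>0$.

Finally, take $\psi=\nabla\varphi$ with $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$. The integral over $r$ equals $\varphi(t,x)-\varphi(t,z)$. After averaging over $z$, the second term depends only on $t$, so it integrates to zero against $\mu$. Therefore

$$\iint p\,v\cdot\nabla\varphi=\int\varphi\,d\mu=-\iint p\,\partial_t\varphi,$$

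which is the weak equation. ∎
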